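\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}

\begin{document}

\title{\bf From Anderson localization to localized Koopman eigenfunctions in stable nonlinear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We decompose the Koopman operator of sparse nonlinear networks that may be strongly connected, and thus have no proper subsystem. We assume a sufficiently smooth vector field, an equilibrium that is uniformly exponentially stable for the network and its truncations, and independent uniformly distributed damping rates. We also assume that the Jacobian satisfies an Anderson localization bound whose rate dominates the growth of the graph. This holds on every graph of bounded degree if the linear couplings are small compared with the spread of the damping, and on diffusive chains for every coupling strength. Under these assumptions, all but an exponentially small expected fraction of the principal eigenfunctions agree, up to an error exponentially small in $R$, with eigenfunctions of subnetworks of radius $R$. With high probability, the state of a node is in turn determined by the nearby eigenfunctions up to such an error. No constant depends on the size of the network. Infinite networks are almost surely linearized by localized principal eigenfunctions, even in cases where resonances rule out a $\C^2$ linearization in $\ell^\infty$. For the directed ring the range of coupling strengths that we obtain is sharp.
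\end{abstract}

\textbf{keywords:} Koopman operator, principal eigenfunction, sparsity, network, Anderson localization, linearization, model reduction

\section{Introduction}

For a differential equation $\dot x=f(x)$ with semiflow $\varphi_t$, the Koopman operators act on observables by $T_tg=g\circ\varphi_t$. Their eigenfunctions are coordinates in which the dynamics is linear \cite{Applied}. At a stable non-resonant equilibrium in $\R^n$ there are $n$ distinguished ones, the principal eigenfunctions \cite{Sternberg,KR}. Each is a function of $n$ variables, which is the main obstacle to using them for large networks.

Schlosser and Korda \cite{SK}, building on \cite{SK2}, showed how sparsity can remove this obstacle. If the network is covered by subsystems, that is, by groups of states that receive no input from outside, then under a non-resonance condition every principal eigenfunction has the form
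\begin{equation}\label{eq:exact}
g=g_I\circ\Pi_I .
\end{equation}
Here $\Pi_I$ is the projection onto a subsystem and $g_I$ is an eigenfunction of that subsystem. A subsystem has to contain everything upstream of its nodes. So (\ref{eq:exact}) gives no reduction for a ring, a diffusively coupled lattice or any other strongly connected network, however few edges it has.

We prove that (\ref{eq:exact}) survives in such networks, with balls in place of subsystems, when the nodes are sufficiently heterogeneous. We add independent uniform random damping to the nodes, and we require smoothness and uniform exponential stability of the network and its truncations. The remaining hypotheses concern only the graph and the Jacobian at the equilibrium. The resolvent of the Jacobian must decay, in a fractional moment sense, at a rate $\mu$ that dominates the growth rate of the graph. We then obtain the following results, with constants independent of $n$.
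\begin{enumerate}
\item Each node $i$ has a random radius $R_i$ with exponential tails and the following property. For $R\geq R_i$, every normalized principal eigenfunction $g$ whose gradient at the equilibrium is largest at $i$ satisfies
\[
\sup_{x\in X}|g(x)-g_B(\Pi_Bx)|\leq e^{-\mu R/4},
\]
where $X$ is the state space and $g_B$ is a principal eigenfunction of the network truncated to the ball $B$ of radius $R$ around $i$. The converse holds as well (Theorem \ref{thm:local}).
\item Outside an event of probability exponentially small in $R$, the eigenfunctions located in $B$ determine the state $x_i$ up to an error $e^{-\mu R/4}$ (Theorem \ref{thm:complete}). Thus $x_i$ can be read off from an exact linear factor of the network whose dimension does not grow with $n$.
\item An infinite network is almost surely topologically conjugate, through localized principal eigenfunctions, to the restriction of a diagonal linear system (Theorem \ref{thm:infinite}).
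\end{enumerate}
The hypotheses on the Jacobian hold on every graph of bounded degree if the linear couplings are weak, and on diffusive chains for all coupling strengths. The nonlinear couplings are restricted only by the smoothness and stability assumption.

These results do not follow from stability and finite speed of propagation. Those properties make trajectories local but not eigenfunctions. For a stable directed ring with coupling $b$ and damping spread $\sigma$, our conclusions hold if $b<\sigma/(2e)$, and Theorem \ref{thm:local} fails if $b>\sigma/(2e)$. There is also a nonlinear difficulty. The Taylor coefficients of $g$ contain the divisors $\lambda-\nu_1-\dots-\nu_m$, formed from eigenvalues of the whole network, and the smallest of these generally tends to zero as $n$ grows. We therefore follow an eigenfunction through balls of increasing radius. At each step we show that the new small divisors are outweighed by the decay of the coefficients they divide.

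The closest linearization results are those of Berenguel and Fontich \cite{BF}, who prove Sternberg theorems with spatial decay for lattice maps. They need a non-resonant spectrum to reach a linear map, and otherwise obtain a normal form. We impose no non-resonance condition, and the spectrum may fill an interval containing both $\nu$ and $2\nu$. Localized linear modes appear in recent work on the reduction of networks \cite{Qian,Bhaskaran}, whereas our statements concern the full nonlinear eigenfunctions. For conservative systems, the persistence of localization under interactions is studied in \cite{FSW,Imbrie}. Our eigenfunctions are dissipative counterparts of the quasi-local integrals of motion in many-body localization. Dissipation helps, because only resonances of bounded order matter.

Several tools are borrowed. The limit formula for eigenfunctions comes from \cite{Sternberg,KR}, and the propagation estimate is of Lieb--Robinson type \cite{LR}. The linear estimates use fractional moments \cite{AM}, the self-avoiding path expansion \cite{Hundertmark} and Wegner's shift of the potential \cite{Wegner}. We include the proofs needed for non-symmetric Jacobians, but claim no priority for the linear estimates. Our contribution is the passage from linear to nonlinear localization.

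\section{Notations}

The set of nodes is $V=\{1,\dots,n\}$, except in Section \ref{sec:infinite}. It carries a connected undirected graph with distance $d$. A \emph{ball} is a set $B_R(i)=\{j:d(i,j)\leq R\}$ with an integer $R\geq0$; in particular $V$ is a ball. For $I\subset V$ we write $\Pi_Ix=(x_j)_{j\in I}$, and vectors in $\R^I$ are extended by zero when needed. The space of continuous complex functions on $X$ is $\C(X)$.

Fix an integer $k\geq2$. Let $\Pol_I$ be the space of complex polynomials $p=\sum_\gamma p_\gamma x^\gamma$ in $(x_j)_{j\in I}$ of degree at most $k$ with $p(0)=0$. Linear forms are identified with row vectors. For a node $i$, a polynomial $p$ and a vector $u$ we set
\[
\|p\|=\sum_\gamma|p_\gamma|,\qquad
\|p\|_{(i)}=\sum_\gamma|p_\gamma|\max_{l:\gamma_l>0}e^{\mu d(i,l)},\qquad
|u|_{(i)}=\sup_le^{-\mu d(i,l)}|u_l|,
\]
where $\mu>0$ is fixed below. Moving the centre from $i$ to $j$ changes either weighted norm by a factor of at most $e^{\mu d(i,j)}$. If all monomials of $p$ have degree at least $m$ and $\|x\|_\infty,\|y\|_\infty\leq\rho\leq1$, then telescoping each monomial gives
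\begin{equation}\label{eq:lip}
|p(x)-p(y)|\leq k\rho^{m-1}\|p\|_{(i)}\,|x-y|_{(i)}.
\end{equation}

\section{Setting and preliminary definitions}

We consider the system
\begin{equation}\label{eq:ode}
\dot x_j=f_j(x):=f_j^0(x)-\omega_jx_j,\qquad j\in V.
\end{equation}
Here $f^0$ is deterministic, $f^0(0)=0$, and the $\omega_j$ are independent and uniformly distributed on $[0,\sigma]$ with $\sigma>0$.

\paragraph{Sparsity graph and truncations} We assume that $f_j$ depends only on the $x_l$ with $d(j,l)\leq1$. In other words, the graph contains the sparsity graph of \cite{SK} with its orientation removed.

\begin{definition}
The truncation to $I\subset V$ is the system $\dot x=\Pi_If(x)$ on $\R^I$, in which the states outside $I$ are held at zero. Its semiflow is $\varphi^I_t$ and its Jacobian at $0$ is $A_I$. For $I=V$ we write $\varphi_t$ and $A$.
\end{definition}

If $I$ induces a subsystem in the sense of \cite{SK}, the truncation is that subsystem. In general it is not a factor of (\ref{eq:ode}).

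\paragraph{Assumptions} Fix $M,H,\alpha,\mu>0$ and $s\in(0,1]$. Put
\begin{equation}\label{eq:constants}
a=3k^2+9,\qquad \theta=\frac1{120ak(k+5)},\qquad \beta=\theta s\mu,\qquad \eta=\frac\mu{40ak}.
\end{equation}
Let $X\subset[-1,1]^V$ be a compact neighbourhood of $0$ and let $X_I=\Pi_I(X)$. Deterministic bounds below are required for all $\omega\in[0,\sigma]^V$.

\medskip
\textbf{(A1) Smoothness and stability.} The field $f$ is $\C^{k+1}$. For all $j$ and all $x\in[-1,1]^V$, the sum $\sum_{l_1,\dots,l_m}|\partial_{l_1}\cdots\partial_{l_m}f_j(x)|$ is at most $M$ if $m=1$ and at most $H$ if $2\leq m\leq k+1$. For each ball $I$ the set $X_I$ is positively invariant under $\varphi^I_t$, and
\[
\|\varphi_t^I(x)\|_\infty\leq He^{-\alpha t}\|x\|_\infty\qquad(x\in X_I,\ t\geq0).
\]
Moreover $(k+1)\alpha\geq3M$.

\medskip
\textbf{(A2) Localization of the Jacobian.} We have $\sum_l|A_{jl}|e^{\mu d(j,l)}\leq2M$ for all $j$. For each ball $I$ and all $j,l\in I$,
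\begin{equation}\label{eq:fm}
\E\int_{|z|\leq M+1}\big|(z-A_I)^{-1}_{jl}\big|^s\,d^2z\leq He^{-s\mu d(j,l)},
\end{equation}
where $d^2z$ is area measure on $\mathbb C$.

\medskip
\textbf{(A3) Growth.} $|B_R(i)|\leq He^{\beta R}$ for all $i$ and $R$.

\medskip
The letter $C$ denotes constants that depend only on $k,M,H,\alpha,\sigma,s,\mu$. They may change from line to line and never depend on $n$. By (A1), each eigenvalue $\lambda$ of $A_I$ satisfies $|\lambda|\leq M$ and $\mathrm{Re}\,\lambda\leq-\alpha$.

\begin{remark}\label{rem:assumptions}
The invariance and decay in (A1) hold on $X=[-1,1]^V$ if $x_jf^0_j(x)\leq-\alpha x_j^2$ whenever $|x_j|=\|x\|_\infty\leq1$. Indeed, $e^{\alpha t}\|x(t)\|_\infty$ is then non-increasing for every truncation. The first inequality in (A2) is automatic for $\mu\leq\log2$, and (\ref{eq:fm}) remains true when $\mu$ is decreased. On graphs of polynomial growth, such as lattices, (A3) holds for every $\mu$ after enlarging $H$. On these graphs (A2) and (A3) therefore only ask for (\ref{eq:fm}) with some positive rate. Section \ref{sec:classes} gives criteria in terms of the entries of $A$.
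\end{remark}

\paragraph{Principal eigenfunctions} We attach eigenfunctions to nodes through their linear parts.

\begin{definition}
A function $g\in\C(X_I)$ is a principal eigenfunction of $I$ with eigenvalue $\lambda$ if $g\circ\varphi_t^I=e^{\lambda t}g$ for all $t\geq0$, and $g(x)=p(x)+O(\|x\|_\infty^{k+1})$ for some $p\in\Pol_I$ with linear part $w=Dg(0)\neq0$. We say that $g$, $p$ and $w$ are anchored at $i$ if $w_i=1$ and $\|w\|_\infty\leq2$.
\end{definition}

This covers every $\C^{k+1}$ eigenfunction with $Dg(0)\neq0$. Each principal eigenfunction has a scalar multiple that is anchored at a node where $|w_i|$ is maximal.

\section{Local properties of the Koopman operator induced by heterogeneity}

Throughout this section we assume (A1)--(A3). The first two subsections treat a single ball and allow losses that are polynomial in its size. These losses are then absorbed by comparing balls of consecutive radii.

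\subsection{Eigenfunctions and their Taylor polynomials}

For $p\in\Pol_I$ let $L_Ip\in\Pol_I$ be the Taylor polynomial of degree $k$ of $Dp\cdot\Pi_If$ on $\R^I$. We split $L_I=L_I^0+L_I'$, where $L_I^0p=Dp\cdot A_Ix$ preserves degrees and $L'_I$ raises them. The Taylor polynomial of $f_j$ has norm at most $M+H$ and involves only $j$ and its neighbours. Hence these operators have norm at most $C$ with respect to $\|\cdot\|$ and to each $\|\cdot\|_{(i)}$. Taylor's formula, applied to one monomial at a time, gives
\begin{equation}\label{eq:remainder}
|Dp(x)\cdot\Pi_If(x)-L_Ip(x)|\leq kH\|p\|\,\|x\|_\infty^{k+1}\qquad(x\in X_I).
\end{equation}
We call $(\lambda,p)$ an \emph{eigenpair of $I$} if $L_Ip=\lambda p$ and the linear part $w$ of $p$ is non-zero. In that case $wA_I=\lambda w$. The next lemma is the classical construction \cite{Sternberg,KR}, with constants that are independent of the dimension.

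\begin{lemma}\label{lem:laplace}
For a ball $I$, the map $g\mapsto(\lambda,p)$ is a bijection from principal eigenfunctions to eigenpairs of $I$. For $x\in X_I$ and $t\geq0$,
\begin{equation}\label{eq:laplace}
|g(x)-p(x)|\leq C\|p\|\,\|x\|_\infty^{k+1},\qquad
|g(x)-e^{-\lambda t}p(\varphi^I_t(x))|\leq C\|p\|e^{-2Mt}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(\lambda,p)$ be an eigenpair. By (\ref{eq:remainder}) and (A1),
\[
\Big|\frac{d}{dt}e^{-\lambda t}p(\varphi_t^I(x))\Big|\leq C\|p\|e^{(M-(k+1)\alpha)t}\|x\|_\infty^{k+1}\leq C\|p\|e^{-2Mt}\|x\|_\infty^{k+1}.
\]
So $g=\lim_{t\to\infty}e^{-\lambda t}p\circ\varphi_t^I$ exists uniformly, satisfies (\ref{eq:laplace}), and is a principal eigenfunction.

Conversely, let $g=p+O(\|x\|_\infty^{k+1})$ be a principal eigenfunction. Differentiating $(e^{(t-\tau)L_I}p)(\varphi_\tau^I(x))$ in $\tau$ and using (\ref{eq:remainder}) shows that $p\circ\varphi_t^I=e^{tL_I}p+O(\|x\|_\infty^{k+1})$ for fixed $t$. Hence $e^{tL_I}p=e^{\lambda t}p$, so $(\lambda,p)$ is an eigenpair and $|\lambda|\leq M$. Then $e^{-\lambda t}(g-p)\circ\varphi_t^I\to0$, so $g$ is the limit constructed above.
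\end{proof}

The second lemma bounds the spread of a perturbation, forward and backward in time. The nonlinear couplings decay along trajectories, so they affect only the constant and not the rate.

\begin{lemma}\label{lem:propagation}
Let $I,J$ be balls containing $B_R(i)$. Let $y(t)\in X_I$ and $\tilde y(t)\in X_J$, $t\geq0$, be trajectories of the two truncations, and let $u=y-\tilde y$. Then for all $t,t'\geq0$,
\[
|u(t)|_{(i)}\leq Ce^{2M|t-t'|}\big(|u(t')|_{(i)}+e^{-\mu R}\big).
\]
\end{lemma}

\begin{proof}
For $j\notin B_R(i)$ we have $e^{-\mu d(i,j)}|u_j|\leq2e^{-\mu R}$ at all times. For $j\in B_R(i)$,
\[
\dot u_j=f_j(y)-f_j(\tilde y)=\sum_{l:\,d(j,l)\leq1}(A_{jl}+E_{jl}(t))u_l,\qquad\sum_l|E_{jl}(t)|\leq H^2e^{-\alpha t},
\]
by the bound on second derivatives and the decay of both trajectories. With (A2) this gives
\[
e^{-\mu d(i,j)}|\dot u_j|\leq(2M+H^2e^{\mu-\alpha t})\,|u|_{(i)}.
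\]
Integrate between $t'$ and $t$, take the supremum over $j$, and apply Gronwall's inequality. The term $H^2e^{\mu-\alpha t}$ has bounded integral over $[0,\infty)$.
\end{proof}

\subsection{Conditioning of a truncation}

For a simple eigenvalue $\nu$ of $A_I$ let $P_\nu$ be its spectral projection, with entries $P_\nu(j,l)$.

\begin{definition}\label{def:K}
The conditioning $K_I\in[1,\infty]$ of a ball $I$ is the least $K\geq|I|$ such that
\begin{enumerate}
\item the eigenvalues of $A_I$ are simple and at mutual distance at least $1/K$;
\item $|\lambda-\nu_1-\dots-\nu_m|\geq1/K$ for $2\leq m\leq k$ and all eigenvalues $\lambda,\nu_1,\dots,\nu_m$ of $A_I$, repetitions allowed;
\item $\sum_\nu\sum_{l\in I}|P_\nu(j,l)|e^{\mu d(j,l)}\leq K$ for all $j\in I$.
\end{enumerate}
\end{definition}

For symmetric matrices the first condition is controlled by Minami's estimate \cite{Minami}. The gap bounds for non-normal matrices in \cite{Banks,Jain,Shah} also perturb off-diagonal entries, which would change the sparsity graph. So we give a direct argument.

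\begin{lemma}\label{lem:gap}
Let $N=|I|$ and $\delta>0$. With probability at least $1-16N^3\delta/\sigma$, the eigenvalues of $A_I$ are simple and at mutual distance at least $\delta$.
\end{lemma}

\begin{proof}
Let $N\geq2$ and $\chi(z)=\det(z-A_I)$. Adding $\tau\in\mathbb C$ to $\omega_j$ replaces $\chi$ by $\chi+\tau\chi_j$, where $\chi_j$ is a principal minor of $z-A_I$. So the discriminant of $\chi$ is a polynomial in $\omega$ of degree at most $2N-2$ in each variable. It is not the zero polynomial, as Gershgorin's theorem shows for widely separated $\omega_j$.

Put $\rho=4N\delta$. Given the other variables, the probability that $\omega_j$ lies within distance $\rho$ of a complex zero of the discriminant is almost surely at most $4N\rho/\sigma$. Thus, with probability at least $1-4N^2\rho/\sigma$, the polynomial $\chi+\tau\chi_j$ has simple roots for every $j$ and every complex $|\tau|<\rho$. Assume this event and fix an eigenvalue $\lambda$.

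Adding $t$ to all $\omega_j$ shifts $\lambda$ by $-t$. Hence $|\partial\lambda/\partial\omega_j|\geq1/N$ for some $j$. For this $j$, the roots of $\chi+\tau\chi_j$ form $N$ holomorphic functions on the disc $|\tau|<\rho$, which are distinct at each point. Let $\lambda(\tau)$ be the one with $\lambda(0)=\lambda$.

Suppose that $\lambda(\tau)=\nu(\tau')$ with $\tau\neq\tau'$, where $\nu(\cdot)$ is any of these functions, possibly $\lambda(\cdot)$ itself. The common value is then a zero of both $\chi$ and $\chi_j$, so it is a root for every parameter. Since the roots are simple, $\lambda(\cdot)$ must be constant, contradicting $|\lambda'(0)|\geq1/N$.

Therefore $\lambda(\cdot)$ is injective and its image contains no other eigenvalue of $A_I$. By Koebe's quarter theorem, this image contains the open disc around $\lambda$ of radius $\rho|\lambda'(0)|/4\geq\delta$.
\end{proof}

As in \cite{Jain,Shah}, a gap bound converts resolvent estimates into estimates for the spectral projections.

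\begin{lemma}\label{lem:tail}
For each ball $I$ and each $K\geq1$ we have $\PP(K_I>K)\leq C|I|^{k+2}K^{-s/3}$.
\end{lemma}

\begin{proof}
We may assume $K\geq N:=|I|$. Let $\delta=K^{-s/3}\in[1/K,1]$ and let $\Omega$ be the event of Lemma \ref{lem:gap}. On $\Omega$ the first condition of Definition \ref{def:K} holds.

We turn to the third condition. Write $G(z)=(z-A_I)^{-1}$. On $\Omega$ the function $(z-\nu)G_{jl}(z)$ is holomorphic for $|z-\nu|<\delta$ and takes the value $P_\nu(j,l)$ at $\nu$. The $s$-th power of its modulus is subharmonic, so
\[
|P_\nu(j,l)|^s\leq\delta^{-2}\int_{|z|\leq M+1}|G_{jl}(z)|^s\,d^2z .
\]
Let $Q=\sum_{\nu,j,l}|P_\nu(j,l)|e^{\mu d(j,l)}$. Subadditivity of $t\mapsto t^s$ and (\ref{eq:fm}) give $\E[Q^s;\Omega]\leq HN^3\delta^{-2}$. Hence $\PP(\Omega\cap\{Q>K\})\leq HN^3K^{-s/3}$.

For the second condition, consider a line $\omega+t(1,\dots,1)$, $t\in\R$. Along it, each of the at most $kN^{k+1}$ divisors changes by $(m-1)t$. So the condition fails on a set of $t$ of measure at most $2kN^{k+1}/K$. The cube $[0,\sigma]^I$ is covered by the lines through its $N$ faces $\{\omega_j=0\}$, and for each face the parametrization by a point of the face and $t$ has Jacobian one. The condition therefore fails with probability at most $2kN^{k+2}/(\sigma K)$.

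Adding the three failure probabilities proves the claim.
\end{proof}

The next lemma carries spatial decay from the linear part of an eigenpair to all its Taylor coefficients.

\begin{lemma}\label{lem:solve}
Let $K_I\leq K<\infty$ and let $\lambda$ be an eigenvalue of $A_I$.
\begin{enumerate}
\item Each left eigenvector for $\lambda$ is the linear part of exactly one eigenpair $(\lambda,p)$. For every $u\in\Pol_I$ with linear part $u_1$,
\[
\|u\|\leq CK^{k^2}\big(\|u_1\|+\|(L_I-\lambda)u\|\big),
\]
and the same holds for each norm $\|\cdot\|_{(i)}$.
\item If the linear part $w$ of the eigenpair satisfies $w_i=1$ and $\|w\|_\infty\leq3$, then $\|p\|_{(i)}\leq CK^{k^2+4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. On homogeneous polynomials of degree $2\leq m\leq k$ the operator $\lambda-L_I^0$ has the inverse
\[
x_{j_1}\cdots x_{j_m}\longmapsto\sum_{\nu_1,\dots,\nu_m}\frac{(P_{\nu_1}x)_{j_1}\cdots(P_{\nu_m}x)_{j_m}}{\lambda-\nu_1-\dots-\nu_m}.
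\]
In the norm $\|\cdot\|_{(i)}$, the weight of $x_{l_1}\cdots x_{l_m}$ is at most $\prod_re^{\mu d(j_r,l_r)}$ times that of $x_{j_1}\cdots x_{j_m}$. By Definition \ref{def:K}, the inverse thus has norm at most $K^{m+1}\leq K^{k+1}$, with or without weights. For $v=(L_I-\lambda)u$, the homogeneous parts satisfy
\begin{equation}\label{eq:triangular}
(\lambda-L_I^0)u_m=\big(L_I'(u_1+\dots+u_{m-1})\big)_m-v_m,\qquad m=2,\dots,k.
\end{equation}
Solving these $k-1$ equations in turn proves both assertions, since $(k+1)(k-1)\leq k^2$.

2. Write $P_\lambda=vw$ with a column vector $v$, so that $wv=1$. As $|I|\leq K$, there is a $j$ with $|v_jw_j|\geq1/K$, and then $|v_j|\geq1/(3K)$. The third condition of Definition \ref{def:K} gives $\|w\|_{(j)}\leq3K^2$. Since $w_i=1$, it follows that $e^{\mu d(i,j)}\leq3K^2$. Hence $\|w\|_{(i)}\leq9K^4$, and part 1 applies.
\end{proof}

\subsection{Eigenfunctions of the network from eigenfunctions of balls}

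We first move an eigenpair from one ball to another.

\begin{lemma}\label{lem:transfer}
There is a constant $C_1$, depending on the same data as $C$, with the following property. Let $I,J$ be balls containing $B_r(i)$ with $r\geq1$. Let $K\geq\max(K_I,K_J)$ satisfy $C_1K^ae^{-\mu r}\leq1$. Let $(\lambda,p)$ be an eigenpair of $I$ whose linear part satisfies $w_i=1$ and $\|w\|_\infty\leq3$. Then $J$ has an eigenpair $(\nu,q)$ with $\partial_iq(0)=1$ and
\[
|\lambda-\nu|+\|p-q\|\leq C_1K^ae^{-\mu r}.
\]
\end{lemma}

\begin{proof}
Let $p^\circ$ consist of the terms of $p$ all of whose variables lie in $B_{r-1}(i)$. For $j\in B_{r-1}(i)$ the function $f_j$ depends only on variables in $I\cap J$, so $L_Ip^\circ=L_Jp^\circ$. Thus $(L_J-\lambda)p^\circ=(L_I-\lambda)(p^\circ-p)$. Since $\|p-p^\circ\|\leq e^{-\mu r}\|p\|_{(i)}$, Lemma \ref{lem:solve} gives
\[
\|p-p^\circ\|+\|(L_J-\lambda)p^\circ\|\leq\varepsilon:=CK^{k^2+4}e^{-\mu r}.
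\]
Choosing $C_1$ large ensures that $4K^2\varepsilon\leq1$.

The linear part $w^\circ$ of $p^\circ$ satisfies $w^\circ_i=1$, $\|w^\circ\|\leq3K$ and $\|w^\circ(A_J-\lambda)\|\leq\varepsilon$. With the spectral projections of $A_J$ we get
\[
\sum_\nu|\nu-\lambda|\,\|w^\circ P_\nu\|=\sum_\nu\|w^\circ(A_J-\lambda)P_\nu\|\leq K\varepsilon,\qquad\sum_\nu\|w^\circ P_\nu\|\geq1 .
\]
So some eigenvalue $\nu$ of $A_J$ satisfies $|\nu-\lambda|\leq K\varepsilon$. All others are at distance at least $1/(2K)$ from $\lambda$, and hence $\|w^\circ-w^\circ P_\nu\|\leq2K^2\varepsilon\leq1/2$. Dividing $w^\circ P_\nu$ by its $i$-th entry gives a left eigenvector $\tilde w$ with $\tilde w_i=1$ and $\|\tilde w-w^\circ\|\leq CK^3\varepsilon$.

Let $(\nu,q)$ be the eigenpair of $J$ with linear part $\tilde w$. Then
\[
\|(L_J-\nu)(q-p^\circ)\|=\|(L_J-\nu)p^\circ\|\leq\varepsilon+K\varepsilon\|p\|\leq CK^{k^2+5}\varepsilon .
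\]
Lemma \ref{lem:solve} with $u=q-p^\circ$ yields $\|q-p^\circ\|\leq CK^{2k^2+5}\varepsilon\leq CK^ae^{-\mu r}$.
\end{proof}

We can now prove the counterpart of (\ref{eq:exact}) for networks without subsystems.

\begin{theorem}\label{thm:local}
Assume (A1)--(A3). Almost surely each ball $I$, including $V$, has exactly $|I|$ principal eigenfunctions up to scalar multiples. There are random integers $R_i$, $i\in V$, with
\begin{equation}\label{eq:tail}
\PP(R_i>R)\leq Ce^{-3\beta R}\qquad\text{for all }R\geq0,
\end{equation}
such that the following holds for every node $i$, every $R\geq R_i$ and $B=B_R(i)$.
\begin{enumerate}
\item For each principal eigenfunction $g$ of $V$ anchored at $i$, with eigenvalue $\lambda$, there is a principal eigenfunction $g_B$ of $B$, with eigenvalue $\lambda_B$, such that
\begin{equation}\label{eq:main}
|\lambda-\lambda_B|+\|Dg(0)-Dg_B(0)\|+\sup_X|g-g_B\circ\Pi_B|\leq e^{-\mu R/4}.
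\end{equation}
\item For each principal eigenfunction $g_B$ of $B$ anchored at $i$ there is a principal eigenfunction $g$ of $V$ such that (\ref{eq:main}) holds.
\item At most $|B_{R_i}(i)|$ principal eigenfunctions of $V$ are anchored at $i$.
\end{enumerate}
Consequently, if each of the $n$ principal eigenfunctions of $V$ is scaled to be anchored at some node, then for every fixed $R$ the expected fraction of them that admit no approximation (\ref{eq:main}) is at most $Ce^{-2\beta R}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tail}, almost surely all $K_I$ are finite. The number of principal eigenfunctions then follows from Lemmas \ref{lem:laplace} and \ref{lem:solve}.

\emph{The radii.} Let $R_*\geq1$ be a large integer depending only on the same data as $C$. We will increase it finitely many times, here and in the proof of Theorem \ref{thm:complete}. Let $R_i$ be the least $R\geq R_*$ such that $K_{B_r(i)}\leq e^{\eta r}$ for all $r\geq R$. By (\ref{eq:constants}) we have $s\eta/3=(k+5)\beta$. So Lemma \ref{lem:tail} and (A3) give
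\[
\PP\big(K_{B_r(i)}>e^{\eta r}\big)\leq Ce^{(k+2)\beta r-s\eta r/3}=Ce^{-3\beta r}.
\]
Summing over $r\geq R$ proves (\ref{eq:tail}).

\emph{Chains.} Put $K_r=e^{2\eta r}$ and $\delta_r=C_1K_r^ae^{-\mu r}$. For $r\geq R_i$ the number $K_r$ bounds the conditioning of both $B_r(i)$ and $B_{r+1}(i)$. Note that
\begin{equation}\label{eq:Ksmall}
K_r^{2a}=e^{\mu r/(10k)}\leq e^{\mu r/20}.
\end{equation}
Choose $R_*$ so that $\sum_{r\geq R_*}\delta_r\leq1/4$ and $2\delta_r<1/K_r$ for $r\geq R_*$.

Let $R_i\leq R\leq R'$. Start from an eigenpair anchored at $i$, either of $B_R(i)$ or of $B_{R'}(i)$, and apply Lemma \ref{lem:transfer} repeatedly, changing the radius by one each time. This produces a \emph{chain} of eigenpairs $(\lambda_r,p_r)$ of $B_r(i)$, $R\leq r\leq R'$, with
\[
\partial_ip_r(0)=1,\qquad|\lambda_r-\lambda_{r+1}|+\|p_r-p_{r+1}\|\leq\delta_r .
\]
The lemma applies at each step, because the entries of the linear parts stay bounded by $2+1/4$.

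Since $2\delta_r<1/K_r$, each step sends distinct eigenvalues to distinct eigenvalues. Also, an eigenpair anchored at $i$ is determined by its eigenvalue. Taking $R=R_i$ and $B_{R'}(i)=V$ therefore proves part 3.

\emph{From polynomials to eigenfunctions.} Let $g_r$ be the eigenfunctions belonging to a chain. Fix two of its radii $r\leq r'$ and write $K=K_r$. Lemma \ref{lem:solve} and summation of the $\delta$'s give
\begin{equation}\label{eq:chain}
\|p_r\|_{(i)}+\|p_{r'}\|\leq CK^a,\qquad|\lambda_r-\lambda_{r'}|+\|p_r-p_{r'}\|\leq CK^ae^{-\mu r}.
\end{equation}
Let $x\in X$. Let $y$ and $\tilde y$ be the states at time $t$ of the truncations to $B_r(i)$ and $B_{r'}(i)$, started at the projections of $x$. The initial states agree on $B_r(i)$, so Lemma \ref{lem:propagation} gives $|y-\tilde y|_{(i)}\leq Ce^{2Mt-\mu r}$. Regard $g_r$ and $g_{r'}$ as functions on $X$. By (\ref{eq:laplace}), (\ref{eq:lip}) and (\ref{eq:chain}),
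\begin{align*}
|g_r(x)-g_{r'}(x)|&\leq CK^ae^{-2Mt}+e^{Mt}|p_r(y)-p_r(\tilde y)|+|e^{-\lambda_rt}p_r(\tilde y)-e^{-\lambda_{r'}t}p_{r'}(\tilde y)|\\
&\leq CK^ae^{-2Mt}+CK^ae^{3Mt-\mu r}+CK^{2a}(1+t)e^{Mt-\mu r}.
\end{align*}
For $t=\mu r/(5M)$ this is at most $CK^{2a}e^{-2\mu r/5}\leq Ce^{-7\mu r/20}$. After increasing $R_*$ we obtain
\begin{equation}\label{eq:cauchy}
|\lambda_r-\lambda_{r'}|+\|p_r-p_{r'}\|+\sup_X|g_r-g_{r'}|\leq e^{-\mu r/4}.
\end{equation}
Parts 1 and 2 follow with $r=R$ and $B_{r'}(i)=V$.

Finally, the expected number of principal eigenfunctions anchored at $i$ for which part 1 does not apply is at most
\[
\E\big[|B_{R_i}(i)|;R_i>R\big]\leq\sum_{r>R}He^{\beta r}\,\PP(R_i\geq r)\leq Ce^{-2\beta R}.
\]
Summing over $i$ and dividing by $n$ gives the last assertion.
\end{proof}

\subsection{Recovering a state from nearby eigenfunctions}

Theorem \ref{thm:local} shows that the change to Koopman coordinates is local. A decomposition of the dynamics also needs the inverse change to be local. This does not follow from the inverse function theorem, because the second derivatives of the eigenfunctions need not be bounded uniformly over the network.

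\begin{theorem}\label{thm:complete}
Assume (A1)--(A3), and fix a node $i$ and a radius $R$. Let $\Phi$ be the vector of all principal eigenfunctions of $V$ that are anchored at a node of $B_R(i)$. The event that $R\geq R_j$ for all $j\in B_R(i)$ has probability at least $1-Ce^{-2\beta R}$. On this event $\Phi$ has at most $\max_j|B_R(j)|^2$ components, and
\begin{equation}\label{eq:complete}
|x_i-y_i|\leq e^{\mu R}\|\Phi(x)-\Phi(y)\|_\infty+e^{-\mu R/4}\qquad\text{for all }x,y\in X.
\end{equation}
\end{theorem}

\begin{proof}
The probability and the number of components follow from (\ref{eq:tail}), (A3) and part 3 of Theorem \ref{thm:local}. Assume the event. Put
\[
I=B_{2R}(i),\qquad K=e^{2\eta R}\geq K_I,\qquad t_0=\frac{\mu R}{3M}.
\]
Let $x'=\varphi_{t_0}(x)$, $y'=\varphi_{t_0}(y)$ and $\xi=\|\Phi(x)-\Phi(y)\|_\infty$. We estimate $x'-y'$ and then go back in time.

\emph{Inversion near the equilibrium.} For each eigenvalue $\nu$ of $A_I$ choose a node $c_\nu$ and an eigenpair $(\nu,p_\nu)$ whose linear part satisfies $w_\nu(c_\nu)=\|w_\nu\|_\infty=1$. The $j$-th row of $P_\nu$ is then $P_\nu(j,c_\nu)w_\nu$. Hence
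\[
h_j:=\sum_\nu P_\nu(j,c_\nu)\,p_\nu\qquad(j\in I)
\]
has linear part $x_j$. Applying Lemma \ref{lem:solve} to each summand gives $\|h_j\|_{(j)}\leq CK^{k^2+1}$. By (\ref{eq:lip}) for $h_j-x_j$,
\[
e^{-\mu d(i,j)}|x'_j-y'_j|\leq e^{-\mu d(i,j)}|h_j(x')-h_j(y')|+CK^ae^{-\alpha t_0}|x'-y'|_{(i)} .
\]
We have $\alpha t_0\geq\mu R/(k+1)$ and $K^a=e^{\mu R/(20k)}$. So $CK^ae^{-\alpha t_0}\leq1/2$ once $R_*$ is large. For $j\notin I$ the left side is at most $2e^{-\mu R}$. Using $d(i,c_\nu)\leq d(i,j)+d(j,c_\nu)$ and the third condition of Definition \ref{def:K}, we conclude that
\begin{equation}\label{eq:inverse}
|x'-y'|_{(i)}\leq2K\max_\nu e^{-\mu d(i,c_\nu)}|p_\nu(x')-p_\nu(y')|+4e^{-\mu R}.
\end{equation}

\emph{The terms of the maximum.} By Lemma \ref{lem:solve}, $\|p_\nu\|\leq CK^a$. So a term with $c_\nu\notin B_R(i)$ is at most $CK^ae^{-\mu R}$.

Now let $c=c_\nu\in B_R(i)$. Then $B_R(c)\subset I$ and $R\geq R_c$. Transfer $(\nu,p_\nu)$ to $B_R(c)$ by Lemma \ref{lem:transfer}, and continue along a chain centred at $c$ up to $V$. The total change is at most $1/2$, so we reach an eigenpair $(\lambda,q)$ of $V$ anchored at $c$. By (\ref{eq:chain}) it satisfies $\|q-p_\nu\|\leq CK^ae^{-\mu R}$. Its eigenfunction $g$ is a component of $\Phi$. Since $\|x'\|_\infty^{k+1}\leq Ce^{-3Mt_0}=Ce^{-\mu R}$, the first estimate in (\ref{eq:laplace}) gives
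\[
|p_\nu(x')-g(x')|\leq CK^ae^{-\mu R},
\]
and likewise for $y'$. Moreover $|g(x')-g(y')|=|e^{\lambda t_0}|\,|g(x)-g(y)|\leq\xi$.

Inserting these bounds into (\ref{eq:inverse}) gives $|x'-y'|_{(i)}\leq CK^{2a}(\xi+e^{-\mu R})$.

\emph{Going back in time.} Lemma \ref{lem:propagation} for two trajectories of the whole network, together with (\ref{eq:Ksmall}), yields
\[
|x_i-y_i|\leq Ce^{2Mt_0}\big(|x'-y'|_{(i)}+e^{-\mu R}\big)\leq Ce^{43\mu R/60}\big(\xi+e^{-\mu R}\big).
\]
As $43/60<3/4$, this implies (\ref{eq:complete}) once $R_*$ is large.
\end{proof}

Factor systems are proposed in \cite{SK} as the coordinate-free form of subsystems. The next corollary shows that, although the network may have no subsystems, each node is approximately described by an exact factor of bounded dimension.

\begin{corollary}\label{cor:factor}
On the event of Theorem \ref{thm:complete} there are a diagonal matrix $\Lambda$ and an $e^{\mu R}$-Lipschitz function $\Psi$ such that, for all $x\in X$ and $t\geq0$,
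\[
\Phi(\varphi_t(x))=e^{t\Lambda}\Phi(x),\qquad\big|\varphi_t(x)_i-\Psi(e^{t\Lambda}\Phi(x))\big|\leq e^{-\mu R/4}.
\]
\end{corollary}

\begin{proof}
Let $\Lambda$ contain the eigenvalues and put $\Psi(z)=\min_{y\in X}\big(y_i+e^{\mu R}\|z-\Phi(y)\|_\infty\big)$. By (\ref{eq:complete}) we have $x_i-e^{-\mu R/4}\leq\Psi(\Phi(x))\leq x_i$ on $X$. Apply this at $\varphi_t(x)$.
\end{proof}

\subsection{Linearization of infinite networks}\label{sec:infinite}

Now let $V$ be countably infinite. Let $X\subset[-1,1]^V$ be compact in the product topology and contain an $\ell^\infty$-ball around $0$. The balls of the graph are finite by (A3), so the assumptions keep their meaning.

\begin{theorem}\label{thm:infinite}
Assume (A1)--(A3). The truncated semiflows converge to a continuous semiflow $\varphi_t$ on $X$ that solves (\ref{eq:ode}). Almost surely there is a countable family $\mathcal G\subset\C(X)$ of Koopman eigenfunctions with the following properties.
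\begin{enumerate}
\item Each $g\in\mathcal G$ equals $p+O(\|x\|_\infty^{k+1})$, where $p$ is a polynomial of degree at most $k$ with summable coefficients and non-zero linear part.
\item For each $g\in\mathcal G$ there is a node $i$ such that, for all large $r$, the function $g$ is uniformly within $e^{-\mu r/4}$ of a principal eigenfunction of $B_r(i)$.
\item The map $x\mapsto(g(x))_{g\in\mathcal G}$ is a homeomorphism onto its image for the product topologies, and it conjugates $\varphi_t$ to the restriction of a diagonal linear semiflow. Finite products of members of $\mathcal G$ and their conjugates, together with the constants, span a dense subspace of $\C(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:propagation}, the trajectories of the truncations to $B_r(i)$ are Cauchy in $|\cdot|_{(i)}$ as $r\to\infty$, uniformly for $x\in X$ and bounded $t$. Their limit $\varphi_t(x)$ is continuous and solves (\ref{eq:ode}). It lies in $X$, because $X$ is closed and each approximation agrees on $B_r(i)$ with a point of $X$. Solutions in $[-1,1]^V$ are unique, since $f$ is Lipschitz there in $\ell^\infty$. So $\varphi_t$ is a semiflow and does not depend on $i$. The decay estimate in (A1) and Lemma \ref{lem:propagation} pass to the limit.

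The radii $R_i$ and the chains were defined using finite balls only, and (\ref{eq:tail}) remains valid. For each $i$, each $R\geq R_i$ and each eigenpair of $B_R(i)$ anchored at $i$, continue the chain to all radii $r\geq R$. By (\ref{eq:cauchy}) we have $\lambda_r\to\lambda$, $p_r\to p$ in $\|\cdot\|$, and $g_r\to g$ uniformly on $X$. Let $\mathcal G$ be the countable set of these limits. Each $g$ is continuous and $\partial_ip(0)=1$. The eigenfunction equation and the estimates (\ref{eq:laplace}), (\ref{eq:chain}) and (\ref{eq:cauchy}) pass to the limit. This proves parts 1 and 2.

The proof of Theorem \ref{thm:complete} uses the whole network only through these estimates, the decay of trajectories and Lemma \ref{lem:propagation}. So (\ref{eq:complete}) holds on the same event, with $\Phi$ the finite vector of chain limits arising in that proof. By the Borel--Cantelli lemma, almost surely this event occurs for each $i$ and all large $R$. If $g(x)=g(y)$ for all $g\in\mathcal G$, then letting $R\to\infty$ in (\ref{eq:complete}) gives $x=y$. Part 3 now follows from compactness of $X$ and the Stone--Weierstrass theorem.
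\end{proof}

\begin{remark}
Theorem \ref{thm:infinite} applies where smooth linearization in $\ell^\infty$ is impossible. Consider
\[
\dot x_j=-a_jx_j+\tfrac12x_{j-1}^2,\qquad j\in\mathbb Z,
\]
with $a_j$ independent and uniform on $[1,3]$. The Jacobian is diagonal, and the assumptions hold by Remark \ref{rem:assumptions}. Comparing quadratic terms shows that the $j$-th component of a $\C^2$ linearization tangent to the identity must contain $x_{j-1}^2$ with coefficient $1/(4a_{j-1}-2a_j)$. These coefficients are almost surely unbounded, so no such map exists on a neighbourhood of $0$ in $\ell^\infty$.
\end{remark}

\section{Applications to classes of networks and to computation}

\subsection{Networks that satisfy the assumptions}\label{sec:classes}

A \emph{path} from $j$ to $l$ with $m$ edges is a sequence $\pi$ of distinct nodes $j=j_0,\dots,j_m=l$. Its \emph{gain} is $\mathrm{gain}(\pi)=\prod_{r=1}^m|A_{j_{r-1}j_r}|$, which does not depend on $\omega$. The following expansion is standard \cite{Hundertmark}, and its proof does not use symmetry.

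\begin{lemma}\label{lem:paths}
Let $0<s<1$ and $\kappa_s=(2/\sigma)^s/(1-s)$. For all finite $I$, all $j,l\in I$ and all $z\in\mathbb C$,
\[
\E\big|(z-A_I)^{-1}_{jl}\big|^s\leq\sum_\pi\kappa_s^{m+1}\,\mathrm{gain}(\pi)^s,
\]
where $\pi$ runs over the paths in $I$ from $j$ to $l$ and $m$ is the number of edges of $\pi$.
\end{lemma}

\begin{proof}
Write $G^I=(z-A_I)^{-1}$; for fixed $z$ these inverses exist almost surely. By the Schur complement formula, $G^I_{jj}=(\omega_j+\zeta)^{-1}$ with $\zeta$ independent of $\omega_j$. So the average of $|G^I_{jj}|^s$ over $\omega_j$ is at most $\sigma^{-1}\int_{-\sigma/2}^{\sigma/2}|t|^{-s}dt=\kappa_s$. For $l\neq j$ the resolvent identity gives
\[
G^I_{jl}=G^I_{jj}\sum_{j'\in I\setminus\{j\}}A_{jj'}G^{I\setminus\{j\}}_{j'l},
\]
and the sum is independent of $\omega_j$. The claim follows by subadditivity of $t\mapsto t^s$ and induction on $|I|$.
\end{proof}

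\begin{proposition}\label{prop:classes}
Assume (A1), and let all degrees of the graph be at most $\Delta$, where $\Delta\geq2$. In each of the following cases (A2) and (A3) hold with constants independent of $n$.
\begin{enumerate}
\item (Weak linear coupling.) For some $\mu\geq2\theta^{-1}\log\Delta$ we have $|A_{jl}|\leq\sigma e^{-\mu}/(8\Delta^2)$ for all $j\neq l$. The assumptions then hold with this $\mu$.
\item (Small gain along long paths.) The sizes of balls are bounded by a fixed polynomial in the radius, and paths with $m$ edges have gain at most $\Gamma b^m$, for fixed $\Gamma$ and $b<\sigma/(8\Delta^2)$.
\item (Chains.) The graph is a chain, $A_{j,j\pm1}=b$ and $A_{jj}=-a_0-\omega_j$, with any fixed $b\neq0$ and $\sigma>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case 2 take $s=1/2$, so that $\kappa_s=(8/\sigma)^{1/2}$. At most $\Delta^m$ paths of non-zero gain with $m$ edges start at $j$, and those ending at $l$ have $m\geq d(j,l)$. With $q=\Delta(8b/\sigma)^{1/2}<1$, Lemma \ref{lem:paths} gives the bound $\kappa_s\Gamma^{1/2}q^{d(j,l)}/(1-q)$. This implies (\ref{eq:fm}) with a positive rate, and Remark \ref{rem:assumptions} applies.

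In case 1 the same computation, with $\Gamma=1$ and $q=e^{-\mu/2}$, gives (\ref{eq:fm}) with the stated $\mu$. Since $|A_{jj}|\leq M$ for all $\omega$, we have $\sigma\leq2M$. Hence $\sum_l|A_{jl}|e^{\mu d(j,l)}\leq M+\sigma/(8\Delta)\leq2M$. Also $|B_R(i)|\leq2\Delta^R\leq2e^{\beta R}$.

In case 3 we use the theorem of Kunz and Souillard \cite{KS}; see also \cite[Chapter 12]{AW}. It concerns the discrete Schr\"odinger operator on a finite interval of $\mathbb Z$ with an i.i.d.\ potential of bounded, compactly supported density. It states that $\E\sum_\nu|P_\nu(j,l)|$ decays exponentially in $|j-l|$, with constants independent of the interval. Up to scaling and a shift, $A_I$ is such an operator. Now $|(z-A_I)^{-1}_{jl}|\leq\sum_\nu|P_\nu(j,l)|/|z-\nu|$, and $1/|z|$ is locally integrable on $\mathbb C$. So (\ref{eq:fm}) holds with $s=1$, and Remark \ref{rem:assumptions} applies.
\end{proof}

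Case 2 shows that the decomposition of \cite{SK} is robust on graphs of polynomial growth. If every node lies in a subsystem with at most $\ell$ nodes, then all paths of non-zero gain have fewer than $\ell$ edges. Now add arbitrary feedback edges. Among any $\ell$ consecutive edges of a path of non-zero gain, at least one is new. So case 2 applies as soon as the new linear couplings are below a threshold independent of $n$, even if the original couplings are strong.

Case 3 covers, for example, the reaction-diffusion chain
\[
\dot x_j=b(x_{j-1}-2x_j+x_{j+1})-(1+\omega_j)x_j+c\,x_{j-1}x_{j+1},\qquad x_0=x_{n+1}=0,
\]
on $[-1,1]^n$, for all $b>0$, $\sigma>0$ and $|c|<1$.

The hypothesis on the Jacobian cannot be dropped. The obstruction is the non-Hermitian delocalization transition \cite{HN,BZ,GK}. For the directed ring our results hold all the way up to that transition.

\begin{proposition}\label{prop:ring}
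Consider $\dot x_j=-(a_0+\omega_j)x_j+bx_{j-1}$ for $j\in\mathbb Z/n\mathbb Z$, with $a_0>b>0$.
\begin{enumerate}
\item If $b<\sigma/(2e)$, then (A1)--(A3) hold uniformly in $n$. This remains true after adding nearest-neighbour terms of order at least two that preserve (A1).
\item If $b>\sigma/(2e)$, there is a $c>0$ such that, with probability tending to one as $n\to\infty$, at least $cn$ eigenvalues of $A$ are at distance at least $c$ from all eigenvalues of all proper truncations. Hence the conclusion of Theorem \ref{thm:local} fails for every choice of constants independent of $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Assumption (A1) follows from Remark \ref{rem:assumptions}. As $s\to0$ we have $\kappa_s^{1/s}\to2e/\sigma$, so $\kappa_sb^s<1$ for some $s$. There is only one path of non-zero gain from $j$ to $l$. Thus Lemma \ref{lem:paths} gives (\ref{eq:fm}), a condition that involves only $A$.

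2. Proper truncations are triangular after reordering, so their eigenvalues are real. A number $z-a_0$ is an eigenvalue of $A$ exactly when $\prod_j(z+\omega_j)=b^n$. By the law of large numbers and Vitali's theorem, almost surely
\[
F_n(z):=\frac1n\sum_{j=1}^n\log(z+\omega_j)\longrightarrow F(z):=\E\log(z+\omega_1)
\]
locally uniformly in the upper half plane. As $y$ runs from $0$ to $\infty$, $\mathrm{Re}\,F(-\sigma/2+\mathrm iy)$ increases from $\log(\sigma/(2e))$ to $\infty$. So $\mathrm{Re}\,F(z_0)=\log b$ for some $z_0$ with $y_0=\mathrm{Im}\,z_0>0$.

Since $F$ is not constant, Rouch\'e's theorem shows that for large $n$ the image of $\{|z-z_0|<y_0/2\}$ under $F_n$ contains a fixed disc around $F(z_0)$. This disc contains at least $c'n$ points $\log b+2\pi\mathrm im/n$ with $m\in\mathbb Z$, for some $c'>0$. Their preimages give distinct eigenvalues with imaginary part at least $y_0/2$.
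\end{proof}

\subsection{Local computation of principal eigenfunctions}

Theorem \ref{thm:local} replaces one problem in $n$ variables by $n$ independent small problems.

\begin{algorithm}\label{alg}
Given a radius $R$, do the following for each node $i$, with $B=B_R(i)$.
\begin{enumerate}
\item Compute the left eigenvectors of $A_B$. Keep those that can be scaled to be anchored at $i$, and scale them in this way.
\item Complete each of them to an eigenpair $(\lambda_B,p)$ by solving (\ref{eq:triangular}) with $v=0$.
\item Return $\lambda_B$ and $g_B=\lim_{t\to\infty}e^{-\lambda_Bt}p\circ\varphi_t^B$.
\end{enumerate}
\end{algorithm}

The limit in the last step converges exponentially fast by (\ref{eq:laplace}). The same eigenfunction may be found from several nodes.

\begin{corollary}
Assume (A1)--(A3), let $\varepsilon,\delta\in(0,1)$, and let
\[
R\geq\max\Big\{\frac4\mu\log\frac1\varepsilon,\ \frac1{3\beta}\log\frac{Cn}\delta\Big\}.
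\]
With probability at least $1-\delta$, Algorithm \ref{alg} misses no eigenfunction and returns no spurious one. That is, each suitably scaled principal eigenfunction of the network is within $\varepsilon$ of an output, and each output is within $\varepsilon$ of a principal eigenfunction of the network. Distances are measured as in (\ref{eq:main}).
\end{corollary}

\begin{proof}
By (\ref{eq:tail}) we have $R\geq\max_iR_i$ with probability at least $1-\delta$. Apply parts 1 and 2 of Theorem \ref{thm:local}.
\end{proof}

Take the least admissible $R$. On a lattice of dimension $m$, each local problem then has $O(\log^m(n/(\varepsilon\delta)))$ variables. In case 1 of Proposition \ref{prop:classes} it has $O((n/(\varepsilon\delta))^{c/\mu})$ variables, where $c$ depends only on $k$ and $\Delta$. This exponent tends to zero with the linear coupling. If a small expected fraction of the eigenfunctions may be missed, the size of the local problems does not depend on $n$ at all.

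\section{Conclusion}

Subsystems confine principal eigenfunctions to small sets of variables because certain edges are absent. We have shown that heterogeneity has the same effect in the presence of feedback, up to exponentially small errors, provided that the network is smooth and uniformly stable and its Jacobian is localized in the sense of (A2) and (A3). Both the Koopman coordinates and their inverse are then local, with bounds that do not deteriorate as the network grows. This supports the use of dictionaries made of functions of neighbouring states in such networks. We have not analysed the statistical error of methods that learn from data with these dictionaries.

The constant $\theta$, and with it the coupling threshold on graphs of exponential growth, has not been optimized. Like the eigenfunction results of \cite{SK}, our theorems concern a stable equilibrium. For networks of self-sustained oscillators, resonances of all orders enter, and the present argument does not apply.

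\end{document}
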